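# Convergence Theorems for Stochastic Learning Models Without Strictly Distance Diminishing Operators

Claude

*Autonomous unpublished manuscript*

Norman's ergodic theorem for learning models with state-dependent event probabilities requires some composition of the operators to have Lipschitz constant less than one. We remove this requirement for continuously differentiable operators on an interval, and for analytic operators on a convex polytope or ball, provided that no sequence of events is permanently excluded. For continuously differentiable operators in any finite dimension, it is enough that distinct states can be brought strictly closer in a fixed number of steps, at no specified rate. Convergence is geometric on the support of the limit, and two-sided bounds give its rate elsewhere. The proofs rest on a rigidity theorem: such operators always have a composition that strictly contracts their attractor. Examples show the need for finite dimension, for smoothness, and for the condition on events.

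## 1. INTRODUCTION

Consider a learner whose state on trial $n$ is a point $S_n$ of a space $S$. Each trial produces an event $E_n$ from a set $E$. The state determines the probabilities of the events, and the event determines the next state. We keep the numbering of hypotheses used by Norman (1968).

**H1–H3.** *$E$ is finite and $S_{n+1}=f_{E_n}(S_n)$. Given the past, $E_n=e$ with probability $\varphi_e(S_n)$.*

**H4–H5.** *$(S,d)$ is a compact metric space.*

Write $m(\psi)$ for the Lipschitz constant of a real function $\psi$ on $S$, and $\mu(g)$ for that of a map $g:S\to S$.

**H6.** *$m(\varphi_e)<\infty$ for every $e$.*

**H7.** *$\mu(f_e)\le1$ for every $e$.*

A *word* is a finite, possibly empty, sequence $w=e_1\cdots e_k$ of events. Put $f_w=f_{e_k}\circ\cdots\circ f_{e_1}$, so that $u$ acts first in a product $uw$. Let $\varphi_w(s)$ be the probability that the first events spell $w$ when $S_1=s$. Let $T_n(s)$ consist of the states $f_w(s)$ with $w$ of length $n$ and $\varphi_w(s)>0$. Finally, put

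$$U\psi(s)=\sum_e\varphi_e(s)\psi(f_e(s)),\qquad \|\psi\|=|\psi|_\infty+m(\psi).$$

**DEFINITION 1.1.** A system satisfying H1–H7 is a *model*. It is *stable* if there is a probability measure $K^\infty$ such that $U^n\psi\to K^\infty\psi:=\int\psi\,dK^\infty$ uniformly, for every continuous $\psi$.

Norman's theorem uses two further hypotheses.

**H8.** *Every state $s$ admits a word $w$ with $\varphi_w(s)>0$ and $\mu(f_w)<1$.*

**H9.** *For all $s,s'$, the minimum distance between $T_n(s)$ and $T_n(s')$ tends to $0$.*

**NORMAN'S THEOREM** (1968, Theorem 2.2). *A model satisfying H8 and H9 is stable, and there are $C<\infty$ and $0<\alpha<1$ such that*

$$\|U^n\psi-K^\infty\psi\|\le C\alpha^n\|\psi\|\qquad(n\ge0).\tag{1.1}$$

Hypothesis H9 is necessary for stability. Our subject is H8. Its role is to make nearby trajectories approach each other so quickly that the differences between their event probabilities are summable. Without a rate of approach these differences can accumulate, and the initial state may never be forgotten. We show that, for smooth operators in finite dimensions, the required rate can be deduced.

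**DEFINITION 1.2.** A model is *smooth* if $S\subset\mathbb R^N$ is the closure of its interior, $d$ lies between two positive multiples of Euclidean distance, and each $f_e$ extends to a $C^1$ map on a neighborhood of $S$.

The operators need not be injective. Two new hypotheses will appear.

**H11.** *For every state $s$ and word $w$, there is a word $v$ with $\varphi_{vw}(s)>0$.*

**H12.** *There is an integer $k$ such that, whenever $s\ne s'$, some word $w$ of length $k$ satisfies $d(f_w(s),f_w(s'))<d(s,s')$.*

Hypothesis H11 holds if all $\varphi_e$ are positive. More generally, it holds if they are positive on a set that every operator maps into itself and that can be reached from every state. This covers linear models whose probabilities vanish only at nonabsorbing endpoints and whose operators preserve the open interval. In H12 the word may depend on the pair, and $\mu(f_w)$ may equal $1$ for every word.

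## 2. SURVEY OF RESULTS

Related work is discussed in Sec. 4.

### A. Theorems Concerning States

Call a nonempty closed set $A$ *invariant* if $f_e(A)\subset A$ for all $e$. A model restricts to any such set. Put

$$\delta_n=|U^n d(\cdot,A)|_\infty,\qquad \Delta_n=\sup_{\|\psi\|\le1}|U^n\psi-K^\infty\psi|_\infty .$$

The first theorem is a preliminary one, valid in any compact metric space.

**THEOREM 2.1.** *Suppose that a model satisfies H9 and that its restriction to some invariant set $A$ satisfies H8. Then the model is stable, $K^\infty(A)=1$, and (1.1) holds with the norms taken on $A$. Moreover $\delta_n\to0$, and for some $C<\infty$ and $0<\alpha<1$,*

$$C^{-1}\delta_n\le\Delta_n\le C\Big(\alpha^n+\sum_{j=0}^{n-1}\alpha^j\delta_{n-1-j}\Big).\tag{2.1}$$

The case $A=S$ is Norman's theorem. The main result makes no assumption of the type H8, on $S$ or on any subset.

**THEOREM 2.2.** *Let a smooth model satisfy H11 and one of the following conditions:*

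(a) *H12 holds;*

(b) *$S$ is an interval with its usual distance;*

(c) *$S$ is convex and semianalytic (for instance a polytope or a ball), $d$ is Euclidean distance, and the operators are real analytic near $S$.*

*Then the model is stable if and only if it satisfies H9. In that case all conclusions of Theorem 2.1 hold with $A$ equal to the support of $K^\infty$.*

In cases (b) and (c), H8 has simply been deleted. In case (a), H9 is automatic when the probabilities are positive. The proof shows that the model restricted to the support satisfies H8. Hence Norman's results on events, including his central limit theorem, hold for initial states in the support.

**COROLLARY 2.3.** *Assume the hypotheses of Theorem 2.2, and H9.*

(i) *If the support of $K^\infty$ has infinite $(N-1)$-dimensional Hausdorff measure, then H8 and (1.1) hold on all of $S$. On an interval, therefore, either $K^\infty$ has finite support or (1.1) holds.*

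(ii) *In case (c) with positive probabilities, $\Delta_n=O(n^{-\beta})$ for some $\beta>0$.*

The regularity of the probabilities can be relaxed at the same time.

**THEOREM 2.4.** *Stability remains equivalent to H9 in Theorem 2.2 if H6 and H11 are replaced by the following condition. All $\varphi_e$ are positive, and $|\varphi_e(s)-\varphi_e(s')|\le\omega(d(s,s'))$, where $\omega$ is nondecreasing and $\int_0^1\omega(t)^2t^{-1}dt<\infty$.*

### B. A Theorem Concerning Operators

The operators *synchronize* if $\inf_w\operatorname{diam}f_w(S)=0$. Their *attractor* $M$ then consists of the points every neighborhood of which contains some $f_w(S)$. Compactness and H7 show that $M$ is invariant. Let $\mu_M$ denote the Lipschitz constant on $M$, taken to be $0$ if $M$ is a single point.

**THEOREM 2.5.** *Suppose that the operators of a smooth model satisfy H12, or that $N=1$ and they synchronize. Then they synchronize, and $\mu_M(f_w)<1$ for some word $w$.*

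The probabilities play no part in this theorem or its proof.

## 3. EXAMPLES

### A. Gradient Learning

Let $S$ be a Euclidean convex body that is mapped into itself by the operators $f_e(s)=s-\theta\nabla L_e(s)$. Here $\theta>0$, and the losses $L_e$ are convex and $C^2$, with $\theta\nabla^2L_e<2I$. If $H_e$ is the average Hessian of $L_e$ on the segment from $s$ to $s'$, then

$$f_e(s)-f_e(s')=(I-\theta H_e)(s-s').$$

Thus H7 holds, and the distance is preserved only if $\nabla L_e(s)=\nabla L_e(s')$. So H12 holds whenever $\sum_eL_e$ is strictly convex. By Theorem 2.2, every positive Lipschitz rule for choosing the next loss from the current state gives a stable model. Convergence is geometric on the support of the limit, without any assumption of strong convexity.

It need not be geometric elsewhere. On $[0,1]^2$ take

$$f_e(x,y)=\big((x+e)/2,\;y-y^5/5\big),\qquad e=0,1.$$

Every word has $\mu(f_w)=1$, and $M=[0,1]\times\{0\}$. Here $\delta_n$ has order $n^{-1/4}$, and by (2.1) so does $\Delta_n$.

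### B. Three Models That Are Not Stable

Each of the following models satisfies H9 and has two distinct stationary distributions.

**EXAMPLE 3.1** (H11 cannot be omitted). Let $S=[0,1]$, $f_0(s)=s-s^3/3$, $f_1(s)=1$, and $\varphi_1(s)=s/2$. Conditions (a), (b), and (c) all hold. So does H9, because $f_0^n(s)\in T_n(s)$ and $f_0^n(s)\to0$. The state $0$ is absorbing.

On the other hand, $s_n=f_0^n(1)$ has order $n^{-1/2}$, so $p_n=\prod_{0\le j<n}(1-s_j/2)$ is summable. Masses proportional to $p_n$ at the points $s_n$ form a second stationary distribution.

**EXAMPLE 3.2** (finite dimension cannot be omitted). Bramson and Kalikow (1993) found a continuous function $p:\{0,1\}^{\mathbb N}\to(0,1)$ with the following property. The chain that prefixes $1$ to $x$ with probability $p(x)$, and otherwise prefixes $0$, has more than one stationary distribution.

Choose numbers $a_n$ decreasing strictly to $0$ such that $|p(x)-p(y)|\le a_n$ whenever $x$ and $y$ agree in their first $n$ places. Give two sequences distance $a_n$ when their longest common initial segment has length $n$. Let $S$ be the set of probability measures on this space, with the Kantorovich distance. It is a compact convex subset of a normed space.

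Let $f_e$ act on measures by prefixing $e$, and put $\varphi_1(\nu)=\int p\,d\nu$. The operators are affine and strictly decrease all distances. The probabilities are affine, positive, and Lipschitz. Words of length $n$ have images of diameter at most $a_n$, so H9 holds. The point masses carry a copy of the Bramson–Kalikow chain.

**EXAMPLE 3.3** (piecewise affine operators do not suffice in (c)). We construct such operators on a square, with positive analytic probabilities, by folding a walk on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$.

Write $x_{(j)}=x_1$ for odd $j$ and $x_{(j)}=x_2$ for even $j$. We shall choose numbers $J_j\ge1$ and integers $1=q_1=q_2<q_3<\cdots$ with $q_j\mid q_{j+2}$. Put

$$c_j(x)=\cos(2\pi q_jx_{(j)}),\qquad V_n=\sum_{j<n}J_jc_jc_{j+1},$$

$$G_n=\{x\in\mathbb T^2:q_nx_{(n)}=q_{n+1}x_{(n+1)}=0\}.$$

Let $\nu_{n,x}$ be the distribution on $x+G_n$ with weights $e^{V_n}/Z_n(x)$, where $Z_n(x)$ normalizes them. We arrange that

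$$\pm\int c_1\,d\nu_{n,x}>\tfrac12\quad\text{whenever }c_n(x)=\pm1.\tag{3.1}$$

This is clear for $n=1$. If it holds for $n$, compactness gives $\epsilon>0$ such that $\pm\int c_1\,d\nu_{n,y}>\frac12+\epsilon$ whenever $\pm c_n(y)>1-2\epsilon$.

Suppose that $c_{n+1}(x)=\pm1$. Since $c_n$ and $c_{n+1}$ are $G_n$-invariant, $\nu_{n+1,x}$ is a mixture of the $\nu_{n,y}$, with weights proportional to $Z_n(y)\exp(\pm J_nc_n(y))$. Here $y$ runs through the points obtained by adding multiples of $1/q_{n+2}$ to $x_{(n)}$. For all large $q_{n+2}$, the proportion of these points with $\pm c_n(y)>1-\epsilon$ is bounded below, uniformly in $x$. The points with $\pm c_n(y)\le1-2\epsilon$ therefore have total weight $O(e^{-\epsilon J_n})$. So (3.1) holds for $n+1$ if $J_n$, and then $q_{n+2}$, are large enough. We also require

$$q_{n+2}\ge J_nq_{n+1}\exp(nq_{n+1}).\tag{3.2}$$

Let $\gamma_1=\sum_{j\text{ odd}}1/q_j$ and $\gamma_2=\sum_{j\text{ even}}1/q_j$. The distance from $q_j\gamma_{(j)}$ to the integers is positive and at most $2q_j/q_{j+2}$, so both numbers are irrational. For $a=(\pm\gamma_1,0)$ or $(0,\pm\gamma_2)$, put

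$$h_a(x)=\sum_jJ_j\big[(c_jc_{j+1})(x+a)-(c_jc_{j+1})(x)\big],\qquad \varphi_a=\frac{e^{h_a}}{4(1+e^{h_a})}.$$

By (3.2), the $j$th summand has four Fourier terms, with frequencies at most $q_{j+1}$ and coefficients $O(e^{-jq_{j+1}})$. Hence $h_a$ is entire. The walk moves from $x$ to $x+a$ with probability $\varphi_a(x)$, and otherwise stays at $x$.

Truncating the series for $\gamma_1,\gamma_2$ after $j=n+1$ replaces $a$ by a vector $a^{(n)}\in G_n$. The same bounds show that $V_n(x+a^{(n)})-V_n(x)\to h_a(x)$ uniformly. The walk formed with $a^{(n)}$ and these differences is reversible with respect to every $\nu_{n,x}$. Weak limits of the measures in (3.1) thus give two stationary distributions for the original walk. Under them $c_1$ has mean at least $\frac12$ and at most $-\frac12$, respectively.

The walk is symmetric under reflection of either coordinate. Let $\pi:\mathbb T^2\to[0,\frac12]^2$ replace each coordinate by its distance to the integers. The image of the walk is a model whose operators are the identity and the four maps $s\mapsto\pi(s+a)$. The sets $T_n(s)$ increase and have dense union, so H9 holds. Since $c_1\circ\pi=c_1$, the two stationary distributions remain distinct.

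## 4. SOME REMARKS ON PREVIOUS WORK

Most successors of Norman's theorem replace H7 and H8 by contraction on average, with a constant less than one. Examples are Barnsley, Demko, Elton, and Geronimo (1988), Kapica and Ślęczka (2011), and Oliveira and Souza (2026). These results allow expanding maps and noncompact spaces, which ours do not. They assume the uniform contraction that Theorem 2.5 derives.

Jiang and Ye (2009) treat nonexpansive systems under a strict bound on averaged difference quotients. Wędrychowicz and Wiśnicki (2016, Theorem 4.6) permit a nonlinear rate of contraction. They require that rate to be summable through the modulus of continuity of the probabilities, and one operator to be a strict contraction.

When the probabilities are constant, no rate is needed for stability (Edalat, 1996). The set $M$ is the target set of Matias and Díaz (2016). Also for constant probabilities, Gelfert and Salcedo (2021) pass from nonexpansion on average to contraction on average under an additional local contraction hypothesis.

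The closest result in spirit to Theorem 2.5 is due to Malicet (2017). For independent random homeomorphisms of the circle without a common fixed point, synchronization is automatically exponential. Behind it lies the principle that directions with zero Lyapunov exponent carry no entropy (Ledrappier, 1986), and our counting argument is a deterministic relative of that principle. The use of a gap between singular values comes from the theory of dominated splittings (Bochi and Gourmelon, 2009). We know of no earlier form of Theorem 2.2 or Theorem 2.5.

Square summability, as used in Theorem 2.4, is the idea of Johansson and Öberg (2003). Berger, Conache, Johansson, and Öberg (2025) obtain uniqueness under a weaker continuity condition on sequence spaces, where the operators contract uniformly. What is new in Theorem 2.4 is the absence of an assumed rate of contraction.

Example 3.1 is the usual renewal construction at a neutral fixed point. Example 3.2 adapts Stenflo's (2001) use of the Bramson–Kalikow chain. Random rotations of tori with several stationary distributions were constructed by Chevallier (2004) and Czudek (2024). Example 3.3 is a variant with the symmetry needed for folding, built by rational approximation in the manner of Anosov and Katok (1970).

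We do not know whether $C^1$ operators suffice in case (c), or whether differentiability can be dropped in cases (a) and (b).

## 5. PROOFS OF RESULTS CONCERNING OPERATORS

### A. Synchronization

**LEMMA 5.1.** *Assume H12, and let $w_0$ be any word. Products of the words $zw_0$, with $z$ of length $k$, have images of arbitrarily small diameter.*

*Proof.* Fix $\epsilon>0$. By compactness there is $\gamma>0$ such that any pair at distance at least $\epsilon$ is brought closer by at least $\gamma$ by some $z$. By H7, a product of words $zw_0$ therefore brings any given pair within $\epsilon$, and later operators keep it so. Treat the pairs of a finite $\epsilon$-net in succession. The resulting image of $S$ has diameter at most $3\epsilon$. Q.E.D.

**LEMMA 5.2.** *If $S$ is convex, $d$ is Euclidean distance, and H9 holds, then the operators synchronize.*

*Proof.* The uniform closure $\Gamma$ of the maps $f_w$ is a compact semigroup containing the identity. Take a dense sequence $(s_i)$ in $S$, and choose $g\in\Gamma$ maximizing $\sum_i2^{-i}d(s_i,g(S))$. No member of $\Gamma$ then has image properly contained in $Y=g(S)$. It follows that $g\circ h$ maps $Y$ onto $Y$ for every $h\in\Gamma$. A nonexpansive map of a compact metric space onto itself is an isometry (Freudenthal and Hurewicz, 1936), so $g\circ h$ is an isometry of $Y$.

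Put $R(s)=\max_{y\in Y}|s-y|$. Then $R(g(h(x)))=R(x)$ for $x\in Y$. Given $x,x'\in Y$, H9 and compactness provide $h,h'\in\Gamma$ with $h(x)=h'(x')$. Hence $R$ is constant on $Y$, with value $D=\operatorname{diam}Y$. Since $g(Y)=Y$, we have $R(s)\ge R(g(s))=D$ for all $s\in S$.

Suppose that $D>0$. As in the usual proof that compact convex sets have normal structure, let $s$ be the average of a $D/2$-net $y_1,\dots,y_p$ of $Y$. Then $R(s)\le D-D/(2p)$, a contradiction. So $g$ is constant. Q.E.D.

**LEMMA 5.3.** *In case (c), synchronization implies H12.*

*Proof.* The functions

$$F_w(s,s')=|s-s'|^2-|f_w(s)-f_w(s')|^2$$

are analytic near $S\times S$. The ring of germs of real analytic functions along a compact semianalytic subset of Euclidean space is Noetherian (Frisch, 1967). So, for some $k$, the ideal generated by all the $F_w$ is generated by those with $w$ of length at most $k$.

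Suppose that all words of length $k$ preserve the distance between $s$ and $s'$. Then shorter words do too, by H7, and hence all words do. Synchronization forces $s=s'$. Q.E.D.

### B. Proof of Theorem 2.5

Under either hypothesis the operators synchronize, by Lemma 5.1. We shall show that, if no word contracts $M$, then $M$ contains $2^n$ points that are too widely separated to fit in a bounded subset of $\mathbb R^N$.

Choose $\Lambda\ge1$ with $\Lambda^{-1}|s-s'|\le d(s,s')\le\Lambda|s-s'|$, and put $L=\Lambda^2$. By H7,

$$|f_w(s)-f_w(s')|\le L|s-s'|,\qquad \|Df_w(s)\|\le L.\tag{5.1}$$

The second bound holds at interior points, and hence on all of $S$ by continuity. Let $\mathcal D$ be the closure of $\{Df_w(x):x\in M,\ w\text{ a word}\}$. It is a compact set of matrices.

**LEMMA 5.4.** *If $0\in\mathcal D$, then $\mu(f_w)<1$ for some word $w$.*

*Proof.* There are a word $v$ and a ball about a point of $M$ on which $\|Df_v\|<1/(2L)$. Choose $u$ with $f_u(S)$ inside this ball. Then $\mu(f_{uv})\le\frac12$. Q.E.D.

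For the rest of this section assume, for a contradiction, that

$$\mu_M(f_w)=1\quad\text{for every word }w.\tag{5.2}$$

Let $r$ be the least rank of a matrix in $\mathcal D$. Lemma 5.4 gives $r\ge1$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, with $\sigma_{N+1}=0$, and set

$$c=\min_{\mathcal D}\sigma_r>0,\qquad t=\frac{c}{4L^2}\le\frac1{4L},\qquad \eta=\frac{t^2}{4L}.$$

Call a word $w$ *flat* if $\sigma_{r+1}(Df_w(x))\le\eta$ for all $x\in M$.

There is a word $w_0$ such that every word containing $w_0$ as a block is flat. Indeed, for some word $v$ we have $\sigma_{r+1}(Df_v)<\eta/L^2$ on a neighborhood of a point of $M$. Choose $u$ with $f_u(S)$ in that neighborhood, and put $w_0=uv$. The assertion follows from the chain rule and (5.1). If $N=1$, every word is flat, and we take $w_0$ to be empty.

There is also a finite set $\mathcal B_0$ of flat words, with $w_0\in\mathcal B_0$, whose products have images of arbitrarily small diameter. Under H12 this is Lemma 5.1. If $N=1$, use the empty word and the single events.

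For a pair $P=(a,b)$ of points of $M$, write $|P|=|a-b|$ and $Pw=(f_w(a),f_w(b))$. The essential feature of the next lemma is that $t$ does not depend on the lengths of the words.

**LEMMA 5.5.** *For each finite set $\mathcal B$ of flat words there is $\tau(\mathcal B)>0$ with the following property. If $y_1,y_2,\ldots\in\mathcal B$, $|P|\le\tau(\mathcal B)$, and $|Py_1|\ge t|P|$, then*

$$|Py_1\cdots y_j|\ge t\,|Py_1\cdots y_{j-1}|\quad\text{for all }j.$$

*Proof.* Let $y,z\in\mathcal B$ and $P=(a,b)$. Put $B=Df_y(a)$ and $G=Df_z(f_y(a))$. Since $y$ is flat, we can write $B=B_0+B_1$ with $\operatorname{rank}B_0\le r$, $\|B_0\|\le L$, and $\|B_1\|\le\eta$. Since $GB\in\mathcal D$,

$$\sigma_r(GB_0)\ge c-L\eta\ge c/2.$$

Thus $GB_0$ has rank $r$ and the same kernel as $B_0$. For any vector $\xi$, let $\xi'$ be its component orthogonal to that kernel. Then

$$|GB_0\xi|\ge\frac c2|\xi'|\ge\frac c{2L}|B_0\xi|\ge2t|B_0\xi|.$$

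It follows that $|GB\xi|\ge2t|B\xi|-2L\eta|\xi|$.

Take $\xi=b-a$. If $|P|$ is below a positive bound depending only on $\mathcal B$, the increments of $f_y$ and $f_{yz}$ from $a$ to $b$ differ from $B\xi$ and $GB\xi$ by at most $\eta|\xi|$. Hence

$$|Pyz|\ge2t|Py|-4L\eta|P|=2t|Py|-t^2|P|.$$

So $|Py|\ge t|P|$ implies $|Pyz|\ge t|Py|$. Let $\tau(\mathcal B)$ be that bound divided by $L$. By (5.1), all images of a pair with $|P|\le\tau(\mathcal B)$ stay below the bound, and induction completes the proof. Q.E.D.

**LEMMA 5.6.** *There are words $v_0,v_1$ with the following property. For each integer $m\ge1$ there is $b_m>0$ such that*

$$|f_{v_0z}(x)-f_{v_1z}(x')|\ge b_m t^{n/m}$$

*whenever $x,x'\in M$ and $z$ is a product of $n\ge0$ words from $\{v_0,v_1\}$.*

*Proof.* (1) *A starting pair.* Choose $y$ so that $f_y(S)$ has Euclidean diameter less than $\tau(\mathcal B_0)$. By (5.2) there are $a,b\in M$ with

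$$d(f_{yw_0}(a),f_{yw_0}(b))>\tfrac12d(a,b)\ge\tfrac12d(f_y(a),f_y(b)).$$

Since $t<1/(2L)$, the pair $P=(f_y(a),f_y(b))$ satisfies

$$\beta<|P|<\tau(\mathcal B_0),\qquad |Pw_0|>t|P|\tag{5.3}$$

for some $\beta>0$. These inequalities are strict, and both points lie in $M$. So there are words $u_0,u_1$ such that (5.3) holds for every $P\in f_{u_0}(M)\times f_{u_1}(M)$.

(2) *The two words.* Put $\mathcal B_1=\mathcal B_0\cup\{u_0w_0,u_1w_0\}$. Choose a product $y'$ of members of $\mathcal B_0$ whose image has Euclidean diameter at most $\tau(\mathcal B_1)$. Define

$$v_i=w_0\,(u_iw_0)\,y',\qquad i=0,1.$$

Both words are products of the same number $\ell$ of members of $\mathcal B_1$, the first of which is $w_0$.

Let $Q_0=(f_{v_0}(x),f_{v_1}(x'))$. Then $Q_0=Pw_0y'$ for a pair $P$ satisfying (5.3). Apply Lemma 5.5 for $\mathcal B_0$ to the sequence consisting of $w_0$, the factors of $y'$, and $w_0$ again. Together with the choice of $y'$, this gives

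$$\beta t^\ell\le|Q_0|\le\tau(\mathcal B_1),\qquad |Q_0w_0|\ge t|Q_0|.$$

Take any infinite sequence $i_1,i_2,\ldots$ of zeros and ones, and put $Q_n=Q_0v_{i_1}\cdots v_{i_n}$. Lemma 5.5 for $\mathcal B_1$ now yields

$$|Q_{n+1}|\ge t^\ell|Q_n|,\qquad |Q_nw_0|\ge t|Q_n|\qquad(n\ge0).\tag{5.4}$$

(3) *Longer blocks.* Fix $m$. If $V$ is a product of $m$ of the words $v_i$, then $Vw_0=w_0V'$ for a word $V'$ that ends in $w_0$ and is therefore flat. For several such products,

$$V_1\cdots V_p\,w_0=w_0\,V_1'\cdots V_p'.\tag{5.5}$$

Let $\mathcal B_2$ consist of $w_0$ and all the words $V'$, and put $\tau=\min(\beta,\tau(\mathcal B_2))$.

Suppose that $|Q_n|\le\tau$, and let $j\le n$ be the first index with $|Q_j|\le\tau$. Step (2) gives $|Q_j|\ge t^\ell\tau$. Put $p=\lceil n/m\rceil$. By (5.4) and (5.5), Lemma 5.5 for $\mathcal B_2$ applies to $Q_j$. Using also (5.1), we obtain

$$L|Q_n|\ge|Q_{j+pm}w_0|\ge t^{p+1}|Q_j|\ge\tau\,t^{\ell+2}\,t^{n/m}.$$

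So $|Q_n|\ge b_mt^{n/m}$ with $b_m=\tau t^{\ell+2}/L$. This inequality is immediate if $|Q_n|>\tau$. Q.E.D.

To finish the proof of Theorem 2.5, fix $x\in M$ and consider the $2^n$ points $f_{v_{i_1}\cdots v_{i_n}}(x)$. Given two different index sequences, apply Lemma 5.6 at the last position where they differ. The corresponding points are at least $b_mt^{n/m}$ apart. All the points lie in a bounded subset of $\mathbb R^N$, so comparison of volumes gives

$$2^n\le C_m\,t^{-Nn/m}\qquad\text{for all }n.$$

This is impossible when $m$ is so large that $t^{-N/m}<2$. Hence (5.2) is false. Q.E.D.

## 6. PROOFS OF THEOREMS CONCERNING STATES

### A. Proof of Theorem 2.1

We first show that $\delta_n\to0$, using only continuity of the $\varphi_e$ in place of H6. By H7 and invariance, no operator increases distance to $A$.

Fix $\epsilon>0$. For each $s$, H9 with $s'\in A$ gives a word $w$ such that $\varphi_w(s)>0$ and $d(f_w(s),A)<\epsilon$. These conditions are open in $s$. By compactness there are $k$ and $p>0$ such that, from every state, the $\epsilon$-neighborhood of $A$ is entered within $k$ trials with probability at least $p$. It is never left. Thus

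$$\delta_{jk}\le\epsilon+(1-p)^j\operatorname{diam}S,$$

and the nonincreasing sequence $\delta_n$ tends to $0$.

Norman's theorem, applied on $A$, supplies $K^\infty$ and (1.1) there. Let $\|\psi\|\le1$, and put $\psi_0=\psi-K^\infty\psi$. For $j\ge1$, extend the restriction of $U^j\psi_0$ to $A$ to a function $\psi_j$ on $S$ with the same supremum norm and Lipschitz constant. Then $\|\psi_j\|\le C\alpha^j$ for all $j\ge0$.

By H6 and H7, $U$ is bounded in $\|\cdot\|$. The function $U\psi_j-\psi_{j+1}$ vanishes on $A$, so

$$|U\psi_j-\psi_{j+1}|\le C'\alpha^j d(\cdot,A).$$

The identity

$$U^n\psi_0=\psi_n+\sum_{j=0}^{n-1}U^{n-1-j}(U\psi_j-\psi_{j+1})$$

now gives the upper bound in (2.1). The test function $d(\cdot,A)$ gives the lower bound. In particular $\Delta_n\to0$. Lipschitz functions are uniformly dense among continuous functions, so the model is stable. Q.E.D.

### B. Proofs of Theorem 2.2 and Corollary 2.3

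*Proof of Theorem 2.2.* Suppose that the model is stable. Any neighborhood of a point in the support of $K^\infty$ then meets every $T_n(s)$ for large $n$, so H9 holds.

Conversely, assume H9. In cases (b) and (c) the operators synchronize by Lemma 5.2, and in case (c) they satisfy H12 by Lemma 5.3. In all three cases Theorem 2.5 therefore gives a word $w$ with $\mu_M(f_w)<1$. For $s\in M$, choose $v$ as in H11. Then $\varphi_{vw}(s)>0$ and $\mu_M(f_{vw})<1$. So the restriction to $M$ satisfies H8, and Theorem 2.1 applies with $A=M$.

It remains to identify the support of $K^\infty$. Since $K^\infty$ is stationary, its support contains $f_z(s)$ whenever it contains $s$ and $\varphi_z(s)>0$. By H11 it meets every set $f_u(S)$, and hence every neighborhood of every point of $M$. So it equals $M$. Q.E.D.

*Proof of Corollary 2.3.* (i) For $a\in M$, let $\Pi_a$ be the set of limits of $(b-b')/|b-b'|$ as distinct points $b,b'\in M$ tend to $a$. If $\Pi_a$ lies in a hyperplane through the origin, then projection onto that hyperplane is bi-Lipschitz on a neighborhood of $a$ in $M$. That neighborhood has finite $(N-1)$-dimensional measure. By compactness, some $\Pi_a$ must therefore span $\mathbb R^N$.

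Take $w$ with $\mu_M(f_w)<1$. For $\xi\in\Pi_a$ we have $|Df_{w^j}(a)\xi|\le L\mu_M(f_w)^j$, so $Df_{w^j}(a)\to0$. Lemma 5.4 and H11 now give H8 on $S$.

(ii) Take $k$ as in H12, and let $F$ be the sum of the nonnegative functions $F_w$ over words of length $k$. It is analytic, and on the compact semianalytic set $S\times S$ it vanishes only on the diagonal. Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4) gives $F(s,s')\ge b|s-s'|^{2p}$ for some $b>0$ and $p>1$.

Run the model from $s$, and apply the same operators to a point of $M$. Let $u_n$ be the expected squared distance between the two trajectories after $nk$ trials. Positivity and Jensen's inequality give $u_{n+1}\le u_n-b'u_n^p$, with $b'>0$ independent of $s$. Hence $u_n=O(n^{-1/(p-1)})$ uniformly in $s$. So $\delta_n$ decays at least like a power of $n$, and by (2.1) so does $\Delta_n$. Q.E.D.

### C. Proof of Theorem 2.4

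The necessity of H9 is proved as before. Assume H9. Section 5 does not use H6, so some word strictly contracts $M$. Let $p>0$ be a lower bound for all the $\varphi_e$.

For distinct $s,s'\in M$, run the model from $s$, apply the same operators to $s'$, and let $d_n$ be the distance after $n$ trials. In each block of trials of the appropriate length, the contracting word has conditional probability bounded below. Hence $\mathbb E_sd_n\le C\rho^{2n}d_0$ for some $0<\rho<1$. Since also $d_n\le d_0$, Markov's inequality gives

$$\sum_{n\ge0}\mathbb E_s\,\omega(d_n)^2\le\sum_{n\ge0}\omega(\rho^nd_0)^2+\frac{C\omega(d_0)^2}{1-\rho}.$$

By the assumption on $\omega$, the right side tends to $0$ with $d_0$.

Compare the laws of $(E_1,\dots,E_n)$ from $s$ and from $s'$. By the chain rule and the chi-square bound for relative entropy, their relative entropy is at most $|E|/p$ times the sum on the left. Pinsker's inequality shows that their total variation distance tends to $0$ with $d_0$, uniformly in $n$. Together with H7, this makes the functions $U^n\psi$ equicontinuous on $M$ for each continuous $\psi$.

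Let $o_n$ be the oscillation of $U^n\psi$ on $M$. Given $\epsilon>0$, choose a word $w$, of length $j$, such that every $U^n\psi$ varies by at most $\epsilon$ on $f_w(M)$. Then

$$o_{n+j}\le(1-p^j)o_n+p^j\epsilon,$$

so $o_n\to0$. The maximum of $U^n\psi$ on $M$ is nonincreasing and its minimum is nondecreasing. Thus $U^n\psi$ converges uniformly on $M$ to a constant, which defines $K^\infty\psi$.

For large $i$, we then have $|U^i\psi-K^\infty\psi|<\epsilon$ on a neighborhood of $M$. Since $\delta_n\to0$ by Subsec. 6A, it follows that $\limsup_n|U^{n+i}\psi-K^\infty\psi|_\infty\le\epsilon$ on all of $S$. Q.E.D.

## REFERENCES

ANOSOV, D. V., AND KATOK, A. B. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trudy Moskov. Mat. Obšč.*, 1970, **23**, 3–36.

BARNSLEY, M. F., DEMKO, S. G., ELTON, J. H., AND GERONIMO, J. S. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré Probab. Statist.*, 1988, **24**, 367–394.

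BERGER, N., CONACHE, D., JOHANSSON, A., AND ÖBERG, A. Uniqueness and mixing properties of Doeblin measures. *Probab. Theory Related Fields*, 2025, **193**, 1161–1181.

BIERSTONE, E., AND MILMAN, P. D. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988, **67**, 5–42.

BOCHI, J., AND GOURMELON, N. Some characterizations of domination. *Math. Z.*, 2009, **263**, 221–231.

BRAMSON, M., AND KALIKOW, S. Nonuniqueness in g-functions. *Israel J. Math.*, 1993, **84**, 153–160.

CHEVALLIER, N. Mesures quasi-invariantes sur le tore $\mathbb T^d$. *J. Anal. Math.*, 2004, **92**, 371–383.

CZUDEK, K. Simple random walks on higher dimensional tori are mixing and not uniquely ergodic. arXiv:2412.10790, 2024.

EDALAT, A. Power domains and iterated function systems. *Inform. and Comput.*, 1996, **124**, 182–197.

FREUDENTHAL, H., AND HUREWICZ, W. Dehnungen, Verkürzungen, Isometrien. *Fund. Math.*, 1936, **26**, 120–122.

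FRISCH, J. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, 1967, **4**, 118–138.

GELFERT, K., AND SALCEDO, G. R. Contracting on average iterated function systems by metric change. arXiv:2112.06819, 2021.

JIANG, Y., AND YE, Y.-L. Ruelle operator theorem for nonexpansive systems. arXiv:0903.0876, 2009.

JOHANSSON, A., AND ÖBERG, A. Square summability of variations of g-functions and uniqueness of g-measures. *Math. Res. Lett.*, 2003, **10**, 587–601.

KAPICA, R., AND ŚLĘCZKA, M. Random iteration with place dependent probabilities. arXiv:1107.0707, 2011.

LEDRAPPIER, F. Positivity of the exponent for stationary sequences of matrices. In *Lyapunov exponents*, Lecture Notes in Math. 1186. Berlin: Springer, 1986. Pp. 56–73.

MALICET, D. Random walks on $\mathrm{Homeo}(S^1)$. *Comm. Math. Phys.*, 2017, **356**, 1083–1116.

MATIAS, E., AND DÍAZ, L. J. Non-hyperbolic iterated function systems: attractors and stationary measures. arXiv:1605.02752, 2016.

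NORMAN, M. F. Some convergence theorems for stochastic learning models with distance diminishing operators. *J. Math. Psychol.*, 1968, **5**, 61–101.

OLIVEIRA, E. R., AND SOUZA, R. R. Elton's ergodic theorem for iterated function systems with place-dependent measures. arXiv:2612.15278, 2026.

STENFLO, Ö. A note on a theorem of Karlin. *Statist. Probab. Lett.*, 2001, **54**, 183–187.

WĘDRYCHOWICZ, S., AND WIŚNICKI, A. On some results on the stability of Markov operators. arXiv:1604.02968, 2016.
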